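# Optimal Multi-Fidelity Quantile Regression without Estimating the Low-Fidelity Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang (2026) estimate a high-fidelity (HF) conditional quantile by writing it as a low-fidelity (LF) quantile at a covariate-dependent level. Their error bound includes the cost of estimating the whole LF conditional distribution. We show that this cost can be avoided. Assuming smoothness only of the target quantile and of the level functions, we determine the minimax rate up to constants, for every smoothness order, for any fixed number of fidelities, and under covariate shift. The optimal estimator is a cascade of local sign-matching steps. With two fidelities, its rate can be polynomially faster than both the earlier bound and direct HF regression. With more, it can be polynomially faster than any method that uses a single fixed LF source. Under the original assumptions, the same technique removes the logarithm from the earlier rate. We also show that unknown smoothness costs only a constant in integrated loss, and we characterize its cost at a point.

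## 1 Introduction

Accurate experiments and simulations are expensive, so they are often supplemented by large samples from cheaper approximations. For conditional means, the usual way to combine such samples is to model a smooth discrepancy between them. For conditional quantiles, Liu and Zhang (2026) placed the discrepancy on the probability scale. If $q(x)$ is the HF conditional $\tau$-quantile and $F^L$ is the LF conditional distribution function (CDF), their *level function* is $u(x)=F^L(q(x)\mid x)$. Their wrapper estimator fits $F^L$, learns $u$ from the HF sample, and inverts the fitted CDF.

Their Theorem 1 bounds the wrapper's error by $O_p(a_n+b_n)$, where $a_n$ is the error for $u(x)$ and $b_n$ is the error for $F^L(\cdot\mid x)$ in the supremum norm. For $p$ covariates, write
$$r(n,\beta):=n^{-\beta/(2\beta+p)}.$$
With $n_H$ HF and $n_L$ LF observations, their Corollary 1 gives the rate
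$$r(n_H,\beta_u)+r(n_L/\log n_L,\beta_L).\tag{1}$$
It assumes that the conditional CDFs of the HF response, the wrapped response and the LF response are Hölder in $x$, of orders $\beta_q,\beta_u,\beta_L\le1$. No lower bound is given. Several LF sources and covariate shift are left as open problems.

The target depends on only one curve of the LF distribution, the curve at level $u(x)$. The rest of that distribution may be much harder to learn. However, the level of the useful curve is unknown, and the curves at neighbouring levels need not even be continuous. We show that the useful curve can still be found at the optimal rate.

### 1.1 Overview

We allow $K$ LF sources and index the HF source by $k=0$. Source $k$ has $n_k$ observations and conditional CDF $F^k$. The Hölder classes $\mathcal H(\beta)$ are defined in Section 3.

**Assumption 1 (Smooth quantile links).** The target satisfies $F^0(q(x)\mid x)=\tau$ and $q\in\mathcal H(\beta_q)$. For $k=1,\dots,K$, the level function $u_k(x):=F^k(q(x)\mid x)$ belongs to $\mathcal H(\beta_k)$.

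Set $u_0\equiv\tau$, $\beta_0=\infty$ and $\theta=(\beta_q,\beta_1,\dots,\beta_K)$. Let $d_k\ge p$ be the mass exponent of the $k$th design, defined in Assumption 2. It equals $p$ for a design density bounded below. Our main result, Theorem 2, is that the minimax rate for $q(x)$ is
$$\varepsilon(\theta):=\max_{b\in\mathcal B(\theta)}\ \min_{0\le k\le K:\ \beta_k>b}\ n_k^{-b/(2b+d_k)},\qquad \mathcal B(\theta):=\{\beta_q,\ \beta_q\vee\beta_1,\dots,\beta_q\vee\beta_K\}.\tag{2}$$
No CDF is required to be smooth, or continuous, in $x$.

For two fidelities with $n_L\ge n_H$, one may add the information that $F^L$ has smoothness $\beta_L\ge0$ in $x$. Corollary 1 then replaces (1) by the exact rate
$$r(n_H,\beta_u\vee\beta_q)+r(n_L,\beta_L\vee\beta_q),\tag{3}$$
for all smoothness orders.

Section 2 discusses earlier work. Section 3 constructs the estimator and states its optimality. Section 4 treats unknown smoothness. All proofs are in the appendix.

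## 2 Related Work

The quantile link, the wrapper, and the observation that the level function can be smoother than the target are due to Liu and Zhang (2026). Other work on transferring quantile information concerns linear models (Bai et al., 2024) or linear calibration of generated responses (Zhang et al., 2026). For a single sample, local polynomial quantile regression was analysed by Chaudhuri (1991).

For conditional means, discrepancy models go back to Kennedy and O'Hagan (2000). Bounds consisting of a source term and an offset term appear in Wang et al. (2016), Du et al. (2017) and Lin and Reimherr (2024). The closest precedent for the exponent $\beta_L\vee\beta_q$ in (3) is the *auto-smoothing* of Cai and Pu (2024). They obtain minimax rates, up to logarithms, when two regression functions differ by approximately a polynomial. In our model the discrepancy acts through an unknown and possibly rough CDF, so it cannot be subtracted from the responses. Assigning different fidelities to different scales is in the spirit of multilevel Monte Carlo (Giles, 2008).

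Our estimator borrows two ideas. The first is to let source data produce a family of candidates from which target data choose, as Reeve, Cannings and Samworth (2021) do for classification. The second is to judge a fit by its largest local average of residuals or residual signs (Nemirovskii, 1985; Dümbgen and Johns, 2004; Fryzlewicz, 2021). What we add is that this criterion responds proportionally to a misspecified level, and that this property survives iteration. Our design condition resembles the transfer exponent of Kpotufe and Martinet (2021).

Finally, our treatment of pointwise adaptation uses the between-class comparison of Cai and Low (2005) and pairwise auxiliary estimators as in Goldenshluger and Lepski (2011). Hanneke and Kpotufe (2020) found in multitask classification that adaptation can fail unless the sources are ranked. We obtain an analogous conclusion.

## 3 Multi-fidelity quantile regression by level matching

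We observe independent samples $\mathcal D^k=\{(X_i^k,Y_i^k)\}_{i=1}^{n_k}$ for $k=0,\dots,K$, each i.i.d. with $n_k\ge1$. The covariates lie in a known compact set $\mathcal X\subset[0,1]^p$. Let $\|\cdot\|$ be the maximum norm and $B(x,h)=\{z\in\mathcal X:\|z-x\|\le h\}$. Throughout, we assume that $\mathrm{Leb}(B(x,h))\ge v_0h^p$ for some $v_0>0$ and all $x\in\mathcal X$, $h\le1$. The kernel-mass condition of Liu and Zhang implies this.

Fix an integer $m\ge0$ and a constant $\Lambda\ge1$. Let $\Pi_x(R)$ be the set of polynomials of degree at most $m$ whose coefficients in powers of $z-x$ lie in $[-R,R]$. For $0<\beta\le m+1$, we write $g\in\mathcal H(\beta)$ if for each $x\in\mathcal X$ some $P\in\Pi_x(\Lambda)$ satisfies
$$|g(z)-P(z)|\le\Lambda\|z-x\|^\beta,\qquad z\in\mathcal X.$$
These classes decrease in $\beta$, and they contain the usual Hölder balls by Taylor's theorem. Since $m$ is arbitrary, every smoothness order is covered.

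**Assumption 2.** For all $k=0,\dots,K$ and $x\in\mathcal X$:

(i) $\Lambda^{-1}(|t|\wedge1)\le|F^k(q(x)+t\mid x)-u_k(x)|\le\Lambda|t|$ for all $t\in\mathbb R$;

(ii) $\mathbb P\{X^k\in B(x,h)\}\ge\Lambda^{-1}h^{d_k}$ for $0<h\le1$.

Part (i) holds, for large $\Lambda$, if the response densities are bounded above and below within a fixed distance of $q(x)$. Part (ii) allows the designs to differ and their densities to vanish at points.

Let $\mathcal P(\theta)$ be the set of laws satisfying Assumptions 1 and 2. Unless stated otherwise, constants $c,C>0$ depend only on $p,m,K,\tau,\Lambda,v_0$ and the $d_k$. All lower bounds assume $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on the other parameters in this list. We write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$.

### 3.1 The cascade estimator

Put $D=\binom{p+m}{m}$ and $V=D(\Lambda+1)$, so that polynomials in $\Pi_x(\Lambda+1)$ are bounded by $V$ on $\mathcal X$. A *rule* $T$ assigns a threshold $T(z,w)\in[-\infty,\infty]$ to each point $z$ and each such polynomial $w$. The basic step chooses $w$ so that the responses fall below these thresholds at a prescribed frequency $v$.

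> **Algorithm 1: Level matching at $x$.** The inputs are a sample $\mathcal D^k$, a rule $T$, a function $v:\mathcal X\to[-V,V]$, and $h,\kappa,\varepsilon\in(0,1]$.
>
> 1. Fix one point of $\mathcal X$ in each cube of the grid of side $\kappa h$ that meets $\mathcal X$. Let $z_1=x$, and let $z_2,\dots,z_J$ be the fixed points lying in $B(x,2h)$. Define the windows $S_j=B(z_j,\kappa h)$.
> 2. Let $\mathcal W_x$ be the set of polynomials in $\Pi_x(\Lambda+1)$ with coefficients in $\varepsilon\mathbb Z$.
> 3. Write $\operatorname{av}_j$ for the average over $\{i:X_i^k\in S_j\}$, with empty averages equal to zero. Breaking ties lexicographically, return
> $$\hat w_{x,v}\in\arg\min_{w\in\mathcal W_x}\ \max_{j\le J}\Big|\operatorname{av}_j\big[\mathbf 1\{Y_i^k\le T(X_i^k,w)\}-v(X_i^k)\big]\Big|.$$

We apply this step to a chain of sources whose level functions are increasingly smooth. The constants $\kappa_\ell\in(0,1/3]$ are given in Appendix A.3.

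> **Algorithm 2: Cascade estimator.** Put $\varepsilon=\varepsilon(\theta)$ and $b_0=\beta_q$.
>
> 1. For $\ell=1,2,\dots$, let $k_\ell$ attain the minimum in (2) at $b=b_{\ell-1}$, and set $b_\ell=\beta_{k_\ell}$. Stop at the first index $\ell^*$ with $k_{\ell^*}=0$.
> 2. Set $h_\ell=\varepsilon^{1/b_{\ell-1}}\prod_{j=\ell+1}^{\ell^*}\kappa_j$.
> 3. Set $T_0(x,v)=v(x)$ and $T_\ell(x,v)=T_{\ell-1}(x,\hat w_{x,v})$. Here $\hat w_{x,v}$ is computed by Algorithm 1 from $\mathcal D^{k_\ell}$, the rule $T_{\ell-1}$, and $(h_\ell,\kappa_\ell,\varepsilon)$.
> 4. Return $\hat q_\theta(x)=T_{\ell^*}(x,\tau)$.

The $b_\ell$ increase strictly, so no sample is used twice and $\ell^*\le K+1$. When the chain has one LF source, $T_1(\cdot,w)$ is an LF quantile fit at the covariate-dependent level $w$, and the HF sample selects $w$.

Taking the largest $b$ in (2) shows that
$$\varepsilon(\theta)\ge r(n_0,m+1)\ge n_0^{-1/2}.\tag{4}$$
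Hence $|\mathcal W_x|\le Cn_0^{D/2}$, and the running time is polynomial in the sample sizes for fixed $p,m,K$.

### 3.2 Why the LF distribution need not be estimated

We first show that the term $b_n$ can be large when the target is smooth. Let $K=1$ and $d_0=d_1=p$, and write $H,L$ for the indices $0,1$ and $\beta_u=\beta_1$. Let $\mathcal P(\theta;\beta_L)$ be the subclass of $\mathcal P(\theta)$ in which $F^L(y\mid\cdot)\in\mathcal H(\beta_L)$ for every $y$. The value $\beta_L=0$ means no restriction.

**Proposition 1.** For every $\theta$, $\beta_L\in[0,m+1]$, $x\in\mathcal X$ and estimator $\hat F^L$, there is a law in $\mathcal P(\theta;\beta_L)$ under which
$$\mathbb P\Big\{\sup_y|\hat F^L(y\mid x)-F^L(y\mid x)|\ge c\,r(n_L,\beta_L)\Big\}\ge\tfrac14.$$

In particular, $F^L(\cdot\mid x)$ has no uniformly consistent estimator over $\mathcal P(\theta)$.

We therefore ask less of the LF stage. When given the wrong level, it should err in the same direction and by a comparable amount. The factor of proportionality may vary arbitrarily within a fixed range. To express this, define for $A\ge1$
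$$\mathsf d_A(a,b):=\min_{1/A\le\lambda\le A}|a-\lambda b|,\qquad \|\Delta\|_{x,h}:=\sup_{z\in B(x,h)}|\Delta(z)|.$$

**Theorem 1.** Run Algorithm 1 at $x$ on a sample $\mathcal D^k$ satisfying Assumption 2(ii). Let $A\ge V+1$ and $\gamma\ge0$ satisfy $\gamma+AC_0\kappa\le(16A^5)^{-1}$, where $C_0$ is the constant of Lemma 1. Let $\xi\ge0$ be a random function such that $(T,\xi)$ is independent of $\mathcal D^k$. Suppose that, for some fixed $P\in\Pi_x(\Lambda)$,
$$\mathsf d_A\big(F^k(T(z,w)\mid z)-u_k(z),\ (w-P)(z)\big)\le\xi(z)+\gamma\|w-P\|_{x,h}\tag{5}$$
for all $z\in B(x,3h)$ and $w\in\mathcal W_x$.

Then there is a random variable $\zeta\ge0$ such that, simultaneously for all $v:\mathcal X\to[-V,V]$,
$$\|\hat w_{x,v}-P\|_{x,h}\le4A(|\delta|+\omega+\zeta),\qquad \mathsf d_{4A^3}\big((\hat w_{x,v}-P)(x),\delta\big)\le3A(\omega+\zeta),\tag{6}$$
where $\delta=(v-u_k)(x)$ and $\omega=\sup_{z\in B(x,3h)}|(v-u_k)(z)-\delta|$. Moreover, if $\|\cdot\|_*$ is either the $L^1$ or the $\psi_2$ norm, then
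$$\|\zeta\|_*\le C\Big\{\sup_{z\in B(x,3h)}\|\xi(z)\|_*+(n_kh^{d_k})^{-1/2}+\varepsilon\Big\},\tag{7}$$
where $C$ also depends on $A$ and $\kappa$.

The theorem is model-agnostic, since any method may supply $T$. The supremum in (7) lies outside the norm, which is why no logarithm appears. The second bound in (6) has the same form as the hypothesis (5), which allows the step to be iterated.

### 3.3 How this gain transfers to the cascade estimator

**Theorem 2.** For every $\theta\in(0,m+1]^{K+1}$, all sample sizes, every $x\in\mathcal X$ and every $t>0$,
$$\sup_{\mathcal P(\theta)}\mathbb P\big\{|\hat q_\theta(x)-q(x)|>Ct\,\varepsilon(\theta)\big\}\le2e^{-t^2}.$$
Conversely, every estimator $\hat q$ satisfies
$$\sup_{\mathcal P(\theta)}\mathbb P\big\{|\hat q(x)-q(x)|\ge c\,\varepsilon(\theta)\big\}\ge\tfrac14.$$

To interpret (2), perturb $q$ by a bump of height $\varepsilon$ and width $h$. In the least favourable design, source $k$ can detect the bump only if $n_kh^{d_k}\varepsilon^2\gtrsim1$. It can distinguish the bump from a change in its own level function only if $h\lesssim\varepsilon^{1/\beta_k}$. Each source thus covers an interval of widths. Accuracy $\varepsilon$ is attainable when these intervals together cover $[\varepsilon^{1/\beta_q},1]$.

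**Several sources can beat each single source.** Take $p=d_k=2$, $(\beta_q,\beta_1,\beta_2)=(\tfrac12,2,1)$ and $(n_0,n_1,n_2)=(N^3,N^4,N^6)$. Theorem 2 gives the following minimax rates.

| Samples used | HF only | HF and source 1 | HF and source 2 | All three |
|---|---|---|---|---|
| Rate | $N^{-1/2}$ | $N^{-2/3}$ | $N^{-3/4}$ | $N^{-1}$ |

We now return to two fidelities. The support and positivity conditions of Liu and Zhang make the wrapped response range over all of $[0,1]$. We therefore read their assumptions with $\mathcal U^L=[0,1]$.

**Corollary 1.** Let $K=1$, $d_0=d_1=p$, $n_L\ge n_H$ and $x\in\mathcal X$.

(a) For all $\beta_q,\beta_u\in(0,m+1]$ and $\beta_L\in[0,m+1]$,
$$\inf_{\hat q}\sup_{\mathcal P(\theta;\beta_L)}\mathbb E|\hat q(x)-q(x)|\asymp r(n_H,\beta_u\vee\beta_q)+r(n_L,\beta_L\vee\beta_q).$$

(b) There is an estimator whose error is $O_p$ of this rate, as $n_H\to\infty$, under every fixed law satisfying Assumptions 1, 2 and 5 of Liu and Zhang (2026). Our Assumption 2(i) is not needed for this.

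When the exponents are at most one, the laws used for the lower bound in (a) satisfy the assumptions in (b) with fixed constants. So under the original assumptions the logarithm in (1) can be removed, and the rate (3) cannot be improved uniformly.

The gain can be polynomial when $\beta_L<\beta_q<\beta_u$. For example, take $p=2$, $(\beta_L,\beta_q,\beta_u)=(\tfrac12,1,2)$ and $(n_H,n_L)=(N^3,N^4)$. Direct HF regression has rate $N^{-3/4}$. By Proposition 1, any uniformly valid bound of the form $a_n+b_n$ is at least of order $N^{-2/3}$, whichever CDF estimator is used. The cascade attains $N^{-1}$.

## 4 Correction for unknown smoothness

Liu and Zhang propose corrections that guard against an unhelpful LF source. We now determine how much protection any procedure can offer when $\theta$ is unknown. The remaining parameters are taken as known.

### 4.1 Integrated error via validation

Fix $\underline\beta\in(0,m+1]$ and let $n_0\ge4$. Let $\Theta_n$ be the grid in $[\underline\beta,m+1]^{K+1}$ with coordinates of the form $\underline\beta+j/\log n_0$. For each $\theta\in\Theta_n$, compute $\hat q_\theta$ from the LF samples and half of the HF sample. Let $\check q$ be the candidate with the smallest pinball loss at level $\tau$ on the other half. Write $\|\cdot\|_2$ for the $L^2$ norm under the HF design.

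**Theorem 3.** Simultaneously for all $\theta\in[\underline\beta,m+1]^{K+1}$,
$$\sup_{\mathcal P(\theta)}\mathbb E\|\check q-q\|_2^2\le C\varepsilon(\theta)^2,$$
where $C$ also depends on $\underline\beta$. If all $d_k=p$, every estimator has worst-case risk at least $c\,\varepsilon(\theta)^2$ over $\mathcal P(\theta)$, even when $\theta$ is known.

### 4.2 Pointwise error and the limits of correction

At a point, the answer depends on the coordinatewise minimum $\theta\wedge\theta'$ of competing smoothness vectors.

**Theorem 4.** Fix $x\in\mathcal X$, a finite set $\Theta\subset(0,m+1]^{K+1}$ and desired accuracies $R:\Theta\to(0,\infty)$. Put
$$\Gamma=\max_{\theta,\theta'\in\Theta}\frac{\varepsilon(\theta\wedge\theta')}{R(\theta)\vee R(\theta')}.$$

(a) For each $\alpha\in(0,1)$, there is an estimator such that, for all $\theta\in\Theta$ and all laws in $\mathcal P(\theta)$, its error at $x$ is at most $C\,\Gamma R(\theta)\sqrt{\log(2|\Theta|/\alpha)}$ with probability at least $1-\alpha$.

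(b) For every estimator, there are $\theta\in\Theta$ and a law in $\mathcal P(\theta)$ under which its error at $x$ is at least $c\,\Gamma R(\theta)$ with probability at least $1/4$.

For example, let $K=1$, $d_0=d_1=p$ and $s<t$, with $n_L$ so large that $r(n_L,s)\le r(n_H,t)$. For $(\beta_q,\beta_u)=(t,s)$, direct estimation attains $r(n_H,t)$. For $(\beta_q,\beta_u)=(s,t)$, transfer attains the same rate. However, $\varepsilon(s,s)=r(n_H,s)$. Every estimator is therefore polynomially suboptimal on one of the two classes. No correction step can uniformly attain the better of the direct and transfer rates at a point.

Knowing the ranking removes this obstruction. If $\beta_1\ge\dots\ge\beta_K\ge\beta_{K+1}:=\beta_q$ throughout $\Theta$, then
$$\varepsilon(\theta)=\max_{1\le j\le K+1}\ \min_{k<j}\ n_k^{-\beta_j/(2\beta_j+d_k)}.$$
Each term is a nonincreasing function of a single coordinate. Thus $\varepsilon(\theta\wedge\theta')=\varepsilon(\theta)\vee\varepsilon(\theta')$, and the choice $R=\varepsilon$ has $\Gamma=1$.

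## 5 Discussion

A smooth quantile link permits optimal transfer even when the LF distribution cannot be estimated. Each source is informative over a range of spatial scales, and the minimax rate is determined by how these ranges fit together.

Our results concern rates, and we make no empirical claims. The constants in the proof are large and grow rapidly with the length of the cascade. The grid search is polynomial but not practical. Efficient implementations, a growing number of sources, and the exact integrated rate when some $d_k>p$ remain open.

## Appendix A. Technical proofs

### A.1 Preliminaries

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

- **DKW** (Massart, 1990). The empirical CDF $\hat H$ of $N$ i.i.d. draws from any CDF $H$ satisfies $\mathbb P\{\sup|\hat H-H|>t\}\le2e^{-2Nt^2}$.
- **Chernoff.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
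- **Two-point bound** (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler (KL) divergence at most $1/2$, the two error probabilities of any test between them sum to at least $1/2$. Hence, if a parameter differs by $2s$ between them, any estimator errs by at least $s$ with probability at least $1/4$ under one of them.

The quantity $\mathsf d_A$ is nonincreasing in $A$. The following properties are immediate from its definition.

- (D1) $\mathsf d_A(a',b')\le\mathsf d_A(a,b)+|a-a'|+A|b-b'|$.
- (D2) $\mathsf d_A(b,a)\le A\,\mathsf d_A(a,b)$.
- (D3) $\mathsf d_{AA'}(a,c)\le\mathsf d_A(a,b)+A\,\mathsf d_{A'}(b,c)$.
- (D4) If $\mathsf d_A(a,b)\le s+|b|/(2A)$ with $s\ge0$, then $\mathsf d_{2A}(a,b)\le s$.

**Lemma 1.** There is a constant $C_0=C_0(p,m,v_0)$, equal to zero if $m=0$, with the following property. For every polynomial $\Delta$ of degree at most $m$, every $x\in\mathcal X$ and every $h\le1$,
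$$|\Delta(z)-\Delta(z')|\le C_0\|\Delta\|_{x,h}\,\|z-z'\|/h,\qquad z,z'\in B(x,4h).$$

*Proof.* After rescaling, it suffices to bound the coefficients of $\Delta$ by $C\sup_E|\Delta|$, uniformly over sets $E\subset[-1,1]^p$ of measure at least $v_0$. If this failed, there would be polynomials $\Delta_n$ of unit coefficient norm and such sets $E_n$ with $\sup_{E_n}|\Delta_n|\to0$. A subsequential limit $\Delta\ne0$ would satisfy $\mathrm{Leb}\{y\in[-1,1]^p:|\Delta(y)|\le s\}\ge v_0$ for every $s>0$. It would then vanish on a set of positive measure, which is impossible. ∎

### A.2 Proof of Theorem 1

We drop the index $k$ and put $\eta=\gamma+AC_0\kappa\le(16A^5)^{-1}$. We may realize $Y_i$ as the $U_i$-quantile of $F(\cdot\mid X_i)$, where the $U_i$ are independent uniform variables, independent of the covariates and of $(T,\xi)$. Then $\mathbf 1\{Y_i\le y\}=\mathbf 1\{U_i\le F(y\mid X_i)\}$ for all $y$. Define
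$$Z_j(w)=\operatorname{av}_j\big[\mathbf 1\{Y_i\le T(X_i,w)\}-u(X_i)\big].$$

*Step 1: definition and size of $\zeta$.* Let $\pi_j=\mathbb P\{X\in S_j\}\ge\Lambda^{-1}(\kappa h)^d$. Let $\mathcal E$ be the event that each $S_j$ contains at least $n\pi_j/2$ observations.

Given $\xi$, let $\bar\xi_j$ and $\bar u_j$ be the means of $\xi(X)$ and $u(X)$ conditional on $X\in S_j$. Let $H_j^\pm$ be the CDF of $U-u(X)\mp\xi(X)$ under the same conditioning. Let $\hat H_j^\pm$ be its empirical version from the observations in $S_j$. Set
$$E_j=\max_\pm\sup_t|\hat H_j^\pm(t)-H_j^\pm(t)|+|\operatorname{av}_ju(X_i)-\bar u_j|,\qquad\zeta_0=\max_j(\bar\xi_j+E_j).$$
Define $\zeta=\zeta_0+(A+1)D\varepsilon$ on $\mathcal E$, and $\zeta=1$ otherwise.

Given $\xi$ and the set of indices falling in $S_j$, the corresponding observations are i.i.d. The DKW and Hoeffding inequalities therefore give $\|E_j\mathbf 1_{\mathcal E}\|_{\psi_2}\le C(n\pi_j)^{-1/2}$. The Chernoff bound gives $\|\mathbf 1_{\mathcal E^c}\|_{\psi_2}\le C\sum_j(n\pi_j)^{-1/2}$. Since $S_j\subset B(x,3h)$, Jensen's inequality gives $\|\bar\xi_j\|_*\le\sup_{z\in B(x,3h)}\|\xi(z)\|_*$. As $J\le1+(4/\kappa+2)^p$, this proves (7).

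On $\mathcal E^c$, (6) holds because $|\hat w_{x,v}-P|\le2V$ and $|\delta|\le V+1\le A$. From now on we work on $\mathcal E$.

*Step 2: control of all candidates.* Fix $w\in\mathcal W_x$, and put $\Delta=w-P$ and $M=\|\Delta\|_{x,h}$. By (5), (D1) and Lemma 1,
$$\mathsf d_A\big(F(T(z,w)\mid z)-u(z),\Delta(z_j)\big)\le\xi(z)+\eta M,\qquad z\in S_j.$$
Let $[t_-,t_+]$ be the interval $\{\lambda\Delta(z_j):1/A\le\lambda\le A\}$ enlarged by $\eta M$ at both ends. The last display says that
$$u(z)+t_--\xi(z)\le F(T(z,w)\mid z)\le u(z)+t_++\xi(z),\qquad z\in S_j.$$
Consequently, $\operatorname{av}_j\mathbf 1\{Y_i\le T(X_i,w)\}$ lies between $\hat H_j^-(t_-)$ and $\hat H_j^+(t_+)$.

The right side of the display is nonnegative, so $H_j^+(t_+)\le\bar u_j+t_++\bar\xi_j$. The left side is at most one, so $H_j^-(t_-)\ge\bar u_j+t_--\bar\xi_j$. Hence $t_--\zeta_0\le Z_j(w)\le t_++\zeta_0$, that is,
$$\mathsf d_A\big(Z_j(w),(w-P)(z_j)\big)\le\eta\|w-P\|_{x,h}+\zeta_0\qquad\text{for all }w\in\mathcal W_x,\ j\le J.\tag{8}$$

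*Step 3: a comparison candidate.* Round the coefficients of $P+\delta/A$ toward zero to multiples of $\varepsilon$. Since $|\delta|\le A$, the result $w^*$ lies in $\mathcal W_x$, and $|w^*-P-\delta/A|\le D\varepsilon$ on $\mathcal X$. By (8) and (D1),
$$\mathsf d_A(Z_j(w^*),\delta/A)\le\eta|\delta|+\zeta.$$
Thus $Z_j(w^*)$ is within $\eta|\delta|+\zeta$ of $\mu_j\delta$ for some $\mu_j\in[A^{-2},1]$. Since $\eta\le1/(2A^2)$,
$$\max_j|Z_j(w^*)-\delta|\le\Big(1-\frac1{2A^2}\Big)|\delta|+\zeta.$$
For every $w$, the criterion in Algorithm 1 differs from $\max_j|Z_j(w)-\delta|$ by at most $\omega$. Its minimizer $\hat w=\hat w_{x,v}$ therefore satisfies the same bound with $2\omega$ added. In particular, for every $j$,
$$|Z_j(\hat w)|\le2|\delta|+\zeta+2\omega,\qquad\mathsf d_{2A^2}(Z_j(\hat w),\delta)\le\zeta+2\omega.\tag{9}$$

*Step 4: control of the minimizer.* Now let $\Delta=\hat w-P$ and $M=\|\Delta\|_{x,h}$. By (8) and (9),
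$$|\Delta(z_j)|\le A\{2(|\delta|+\omega+\zeta)+\eta M\}.$$
Each point of $B(x,h)$ is within $\kappa h$ of some $z_j$, so Lemma 1 gives $M\le\max_j|\Delta(z_j)|+C_0\kappa M$. Since $A\eta+C_0\kappa\le1/2$, we obtain $M\le4A(|\delta|+\omega+\zeta)$. This is the first bound in (6).

Next apply (D2) and (D3) to (8) and (9) at $z_1=x$:
$$\mathsf d_{2A^3}(\Delta(x),\delta)\le A(\eta M+\zeta)+A(\zeta+2\omega)\le\frac{|\delta|}{4A^3}+3A(\omega+\zeta).$$
Property (D4) gives the second bound in (6). ∎

### A.3 Proof of the upper bound in Theorem 2

Define $a_0=1$ and, for $\ell\ge1$,
$$A_\ell=2V\Lambda a_{\ell-1},\qquad a_\ell=8A_\ell^4,\qquad\kappa_\ell=\frac1{96(1+C_0)A_\ell^6}.$$
Put $h_0=0$, $g_0=q$ and $g_\ell=u_{k_\ell}$. Each $b_{\ell-1}$ lies in $\mathcal B(\theta)$, so the choice of $k_\ell$ gives $n_{k_\ell}\ge\varepsilon^{-2-d_{k_\ell}/b_{\ell-1}}$. Since $\varepsilon\le1$ and the $b_\ell$ increase,
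$$h_{\ell-1}\le\kappa_\ell h_\ell,\qquad h_\ell^{b_{\ell-1}}\le\varepsilon,\qquad n_{k_\ell}h_\ell^{d_{k_\ell}}\ge c\,\varepsilon^{-2}.\tag{10}$$

We prove the following claim by induction on $\ell$. There is a random function $\xi_\ell\ge0$, determined by the samples $k_1,\dots,k_\ell$ and their uniform variables, with $\sup_z\|\xi_\ell(z)\|_{\psi_2}\le C\varepsilon$, such that
$$\mathsf d_{a_\ell}\big(T_\ell(z,v)-q(z),\ (v-g_\ell)(z)\big)\le a_\ell\,\omega_\ell(z,v)+\xi_\ell(z)\tag{11}$$
for all $z\in\mathcal X$ and $v:\mathcal X\to[-V,V]$. Here
$$\omega_\ell(z,v)=\sup_{z'\in B(z,3h_\ell)}|(v-g_\ell)(z')-(v-g_\ell)(z)|.$$
For $\ell=0$ the claim holds with $\xi_0=0$. Assume it for $\ell-1$. Abbreviate $a=a_{\ell-1}$, $A=A_\ell$, $\kappa=\kappa_\ell$, $h=h_\ell$ and $k=k_\ell$. Put $\gamma=(32A^5)^{-1}$, so that $3AC_0\kappa\le\gamma$.

*Step 1: verification of (5).* Fix $x$, and let $P\in\Pi_x(\Lambda)$ be the approximating polynomial of $g_{\ell-1}\in\mathcal H(b_{\ell-1})$ at $x$. By (10), $|g_{\ell-1}-P|\le\bar\varepsilon:=4^{m+1}\Lambda\varepsilon$ on $B(x,4h)$.

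Let $w\in\mathcal W_x$, $M=\|w-P\|_{x,h}$ and $z\in B(x,3h)$. Then $B(z,3h_{\ell-1})\subset B(x,4h)$, and Lemma 1 gives $\omega_{\ell-1}(z,w)\le3C_0\kappa M+2\bar\varepsilon$. Set $\xi(z)=A\{\xi_{\ell-1}(z)+3\bar\varepsilon\}$. The induction hypothesis and (D1) yield
$$\mathsf d_a\big(T_{\ell-1}(z,w)-q(z),\ (w-P)(z)\big)\le3aC_0\kappa M+3a\bar\varepsilon+\xi_{\ell-1}(z)\le\frac{\gamma M+\xi(z)}{2V\Lambda}.\tag{12}$$
Both $T_{\ell-1}$ and $q$ are bounded by $V$. Assumption 2(i) and the monotonicity of $F^k$ therefore give
$$\mathsf d_{2V\Lambda}\big(F^k(T_{\ell-1}(z,w)\mid z)-u_k(z),\ T_{\ell-1}(z,w)-q(z)\big)=0.$$
Combining this with (12) through (D3) proves (5). Moreover, $(T_{\ell-1},\xi)$ is independent of $\mathcal D^k$, and the conditions on $A,\gamma,\kappa$ in Theorem 1 hold.

*Step 2: propagation of (11).* Let $\zeta(x)$ be the variable given by Theorem 1. Its construction is jointly measurable in $x$ and the data. By (7) and (10), $\|\zeta(x)\|_{\psi_2}\le C\varepsilon$. In the notation of that theorem, $\delta=(v-g_\ell)(x)$ and $\omega=\omega_\ell(x,v)$.

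Apply (12) at $z=x$ and $w=\hat w_{x,v}$, and use $\mathsf d_A\le\mathsf d_a$. Then (D3) and (6) give
$$\begin{aligned}\mathsf d_{4A^4}\big(T_\ell(x,v)-q(x),\delta\big)&\le4A\gamma\{|\delta|+\omega+\zeta(x)\}+\xi(x)+3A^2\{\omega+\zeta(x)\}\\&\le\frac{|\delta|}{8A^4}+4A^2\{\omega+\zeta(x)\}+\xi(x).\end{aligned}$$
By (D4), (11) holds with $\xi_\ell(x)=4A^2\zeta(x)+\xi(x)$. This completes the induction.

Finally, $g_{\ell^*}\equiv\tau$. Taking $v\equiv\tau$ in (11) gives $|\hat q_\theta(x)-q(x)|\le\xi_{\ell^*}(x)$. The tail bound follows from the $\psi_2$ bound and Markov's inequality. ∎

### A.4 Proof of the lower bound in Theorem 2

We allow the two hypotheses to lie in different classes, as Theorem 4 requires.

**Lemma 2.** Let $b\in(0,m+1]$ and $\mathcal S\subset\{1,\dots,K\}$. Suppose that $\theta,\theta'$ satisfy $\beta_j\wedge\beta_j'\le b$ for every index $j\in\{q\}\cup\mathcal S$. Put
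$$\epsilon=\min_{k\in\{0,\dots,K\}\setminus\mathcal S}n_k^{-b/(2b+d_k)}.$$
Then there are laws in $\mathcal P(\theta)$ and $\mathcal P(\theta')$ whose targets at $x$ differ by at least $c\epsilon$, and for which the KL divergence of the full data is at most $1/2$.

*Proof.* *Step 1: designs.* Under both laws, give $X^k$ a density on $\mathcal X$ proportional to $\|z-x\|^{d_k-p}$. Choose $\rho$ with $(2\rho)^p=v_0/2$. For $s\le1$, every ball $B(z,s)$ has a subset of measure at least $v_0s^p/2$ at distance at least $\rho s$ from $x$. Hence the normalizing integral lies in $[c,1]$, and Assumption 2(ii) holds for large $\Lambda_0$. Also, $\mathbb P\{X^k\in B(x,s)\}\le Cs^{d_k}$.

*Step 2: responses.* Consider the CDFs
$$G_t(y)=\frac{ye^t}{1-y+ye^t},\qquad0\le y\le1.$$
They satisfy $G_s\circ G_t=G_{s+t}$ and $|\partial_t\log G_t'(y)|=|1-2G_t(y)|\le1$. Thus $e^{-|t|}\le G_t'\le e^{|t|}$. For $|s-t|\le1$, bounding KL by the $\chi^2$ divergence gives
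$$\mathrm{KL}(G_s,G_t)\le(e^{|s-t|}-1)^2\le3(s-t)^2.$$
Given functions $s_q,s_1,\dots,s_K$ bounded by one, put $s_0=0$ and $F^k(\cdot\mid z)=G_{s_k(z)-s_q(z)}$. Then
$$q(z)=G_{s_q(z)}(\tau),\qquad u_k(z)=G_{s_k(z)}(\tau),$$
and Assumption 2(i) holds for large $\Lambda_0$.

*Step 3: the bump.* Fix a smooth $\phi:\mathbb R^p\to[0,1]$ equal to one on $\{\|y\|\le1/2\}$ and zero on $\{\|y\|\ge1\}$. Put $h=\epsilon^{1/b}$ and $\varphi(z)=a\epsilon\,\phi((z-x)/h)$, where $0<a\le1/2$.

Uniformly in $y$, the derivatives of order $j\le m+1$ of $z\mapsto G_{\pm\varphi(z)}(y)-y$ are bounded by $Ch^{b-j}$. For $j=\lceil b\rceil-1$, their increments over a distance $s$ are therefore at most $Ch^{b-j}\min(1,s/h)\le Cs^{b-j}$. These constants do not depend on $\Lambda$. By Taylor's theorem, $G_{\pm\varphi(\cdot)}(y)\in\mathcal H(b)$ for large $\Lambda_0$.

For $j\in\{q\}\cup\mathcal S$, take $(s_j,s_j')=(0,\varphi)$ if $\beta_j'\le b$, and $(s_j,s_j')=(-\varphi,0)$ otherwise. For the remaining indices take $s_j=s_j'=0$. The two laws belong to $\mathcal P(\theta)$ and $\mathcal P(\theta')$, respectively. Since $\partial_tG_t=G_t(1-G_t)$, their targets at $x$ differ by at least $ca\epsilon$.

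*Step 4: divergence.* For $k\in\mathcal S$, sample $k$ has the same law under both hypotheses. For $k\notin\mathcal S$, its parameter changes by $-\varphi$. The total KL divergence is thus at most
$$Ca^2\sum_{k\notin\mathcal S}n_k\epsilon^2h^{d_k}\le C(K+1)a^2.$$
This is at most $1/2$ for a small constant $a$. ∎

To obtain the lower bound in Theorem 2, take $\theta'=\theta$, let $b$ attain the maximum in (2), and set $\mathcal S=\{k\ge1:\beta_k\le b\}$. Then $\epsilon=\varepsilon(\theta)$, and the two-point bound applies. ∎

### A.5 Proof of Proposition 1

Take uniform designs, and HF responses uniform on $[0,1]$. With $\phi$ as above, put $h=n_L^{-1/(2\beta_L+p)}$ and $\varphi(z)=ah^{\beta_L}\phi((z-x)/h)$. Compare
$$F^L(y\mid z)=y\qquad\text{and}\qquad F^L(y\mid z)=y+\varphi(z)\,y(y-\tau)(1-y),\qquad0\le y\le1.$$
For small $a$, the densities lie in $[1/2,3/2]$. In both cases $q\equiv u\equiv\tau$. The derivative bounds in Step 3 above apply to $\varphi$, so both laws belong to $\mathcal P(\theta;\beta_L)$. Their KL divergence is at most $n_L\mathbb E\varphi(X^L)^2\le Ca^2$. Their values of $F^L(\tau/2\mid x)$ differ by at least $cah^{\beta_L}$. The two-point bound completes the proof. ∎

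### A.6 Proof of Corollary 1

*Step 1: lower bound.* Apply Lemma 2 twice with $\theta'=\theta$. With $\mathcal S=\{1\}$ and $b=\beta_u\vee\beta_q$, the LF CDF is $G_0$ under both laws, and $\epsilon=r(n_H,b)$. With $\mathcal S=\emptyset$ and $b=\beta_L\vee\beta_q$, the LF CDF is $G_0$ or $G_{-\varphi}$, and $\epsilon=r(n_L,b)$. All these laws lie in $\mathcal P(\theta;\beta_L)$. Their HF and wrapped CDFs are $G_{-s_q}$ and $G_{-s_1}$, which have smoothness $\beta_q$ and $\beta_u$ in the covariate. This also justifies the remark after the corollary.

For the upper bound in (a), Theorem 2 suffices if $\beta_u\le\beta_q$ or $\beta_L\le\beta_q$. It remains to attain $r(n_H,\beta_u)+r(n_L,\beta_L)$ for $\beta_L>0$. We do so by using the wrapper's inversion as the rule in Theorem 1.

*Step 2: an LF estimator.* Fix $z\in\mathcal X$. Form the windows of Algorithm 1 at $z$ for the LF sample, with bandwidth $h'=n_L^{-1/(2\beta_L+p)}$ and $\kappa'=1/(4+4C_0)$. Let $\mathcal E$ be the corresponding event from Appendix A.2.

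On $\mathcal E$, Lemma 1 gives $\|\Delta\|_{z,h'}\le2\max_j|\operatorname{av}_j\Delta(X_i^L)|$ for all polynomials $\Delta$ of degree at most $m$. By the Hahn–Banach theorem, there are weights $c_j$, depending only on the covariates, such that
$$\sum_j|c_j|\le2,\qquad\sum_jc_j\operatorname{av}_j\Delta(X_i^L)=\Delta(z)\quad\text{for all such }\Delta.$$
Choose those of least Euclidean norm. Let $\hat F_j$ be the empirical CDF of the responses in $S_j$. Put $\hat F(y\mid z)=\sum_jc_j\hat F_j(y)$ on $\mathcal E$, and $\hat F(y\mid z)=0$ otherwise. Let $\nu(z)=\sup_y|\hat F(y\mid z)-F^L(y\mid z)|$. On $\mathcal E$,
$$\nu(z)\le2\max_j\sup_y\big|\hat F_j(y)-\operatorname{av}_jF^L(y\mid X_i^L)\big|+2\Lambda(3h')^{\beta_L}.$$
The average here is the conditional expectation of $\hat F_j(y)$ given the covariates. Centre both terms at $\mathbb P\{Y^L\le y\mid X^L\in S_j\}$, and apply DKW and Jensen's inequality. Together with the Chernoff bound for $\mathcal E^c$, this gives
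$$\sup_z\mathbb E\nu(z)\le C\,r(n_L,\beta_L).$$

Define $T(z,w)=\inf\{y:\hat F(y\mid z)\ge w(z)\}\in[-\infty,\infty]$, and write $[t]_0^1$ for $t$ clipped to $[0,1]$. Below $T(z,w)$ we have $\hat F<w(z)$. If $T(z,w)<\infty$, then $\hat F\ge w(z)$ along a sequence converging to $T(z,w)$. Since $F^L(\cdot\mid z)$ is continuous, it follows that
$$\big|F^L(T(z,w)\mid z)-[w(z)]_0^1\big|\le\nu(z).\tag{13}$$

*Step 3: the HF step.* Let $h=n_H^{-1/(2\beta_u+p)}$. For some constant $A'$,
$$\mathsf d_{A'}\big(F^H(y\mid z)-\tau,\ F^L(y\mid z)-u(z)\big)\le Ch^{\beta_u},\qquad y\in[-\infty,\infty],\ z\in B(x,3h).\tag{14}$$
Indeed, Assumption 2(i) makes the left side zero for $A'=\Lambda^2$. It also keeps $u$ away from $0$ and $1$. Hence $\mathsf d_{A''}([t]_0^1-u(z),\,t-u(z))=0$ for all $|t|\le V$ and some constant $A''$.

Let $P$ be the approximating polynomial of $u$ at $x$. By (13), (14), (D1) and (D3), condition (5) holds for the HF sample with $\gamma=0$, a constant $A$, and $\xi(z)=C\{\nu(z)+h^{\beta_u}\}$.

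Run Algorithm 1 with $v\equiv\tau$, mesh $h^{\beta_u}$ and a sufficiently small constant $\kappa$. Then $\delta=\omega=0$ and $P(x)=u(x)$. For $\hat q=T(x,\hat w_{x,\tau})$, Theorem 1 and (13) give
$$\mathbb E|F^L(\hat q\mid x)-u(x)|\le C\{r(n_H,\beta_u)+r(n_L,\beta_L)\}.\tag{15}$$
By Assumption 2(i), the same order bounds $\mathbb E(|\hat q-q(x)|\wedge1)$. Clipping $\hat q$ to $[-\Lambda,\Lambda]$ proves (a).

*Step 4: the original assumptions.* If $\beta_u\le\beta_q$, the direct estimator has error $O_p(r(n_H,\beta_q))$ by Corollary 1 of Liu and Zhang. Suppose instead that $\beta_u>\beta_q$. Their assumptions give
$$F^H(y\mid z)=F^U(F^L(y\mid z)\mid z),\qquad F^U(u(z)\mid z)=\tau.$$
Here each $F^U(\cdot\mid z)$ is $C^1$ on $[0,1]$ with derivative at least $c_U$, and $F^U(t\mid\cdot)$ is $\beta_u$-Hölder uniformly in $t$. Therefore
$$c_U|F^L(y\mid z)-F^L(y\mid z')|\le|F^H(y\mid z)-F^H(y\mid z')|+C\|z-z'\|^{\beta_u}\le C\|z-z'\|^{\beta_q}.$$
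So Step 2 applies with $m=0$ and exponent $\beta_L\vee\beta_q$.

Replacing $F^U(\cdot\mid z)$ by $F^U(\cdot\mid x)$ costs at most $Ch^{\beta_u}$ on $B(x,3h)$. The latter function has a derivative bounded above and below, so (14) holds with constants depending on the law and on $x$. Also, $u$ is continuous on a compact set with values in $(0,1)$, so it stays away from $0$ and $1$. Step 3 thus gives (15) with $\beta_L\vee\beta_q$ in place of $\beta_L$.

The estimator does not need to know these constants. Since $m=0$, we have $C_0=0$, so $\kappa=1$ is admissible for every $A$. Since $P=u(x)\in[0,1]$, the candidate set may be formed with $\Lambda=1$. Finally, the LF density is bounded below near $q(x)$, so (15) implies the claimed $O_p$ bound. ∎

### A.7 Proof of Theorem 3

*Step 1: discretization.* Round $\theta$ down to $\theta'\in\Theta_n$, so that $\mathcal P(\theta)\subset\mathcal P(\theta')$. Let $b'$ attain the maximum defining $\varepsilon(\theta')$. Let $b$ be the largest of $\beta_q$ and those $\beta_k$ for which $\beta_k'\le b'$. Then $b\in\mathcal B(\theta)$ and $b'\le b\le b'+1/\log n_0$.

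If $\beta_k>b$, then $\beta_k'>b'$, and hence
$$n_k^{-b/(2b+d_k)}\ge\big(n_k^{-b'/(2b'+d_k)}\big)^{b/b'}\ge\varepsilon(\theta')^{b/b'}.$$
Together with (4), this gives $\varepsilon(\theta')\le\varepsilon(\theta)^{b'/b}\le e^{1/(2\underline\beta)}\varepsilon(\theta)$. Halving $n_0$ changes (2) by at most a constant factor. Integrating the bound of Theorem 2 therefore yields $\mathbb E\|\hat q_{\theta'}-q\|_2^2\le C\varepsilon(\theta)^2$.

*Step 2: validation.* The excess pinball risk of a function $g$ is
$$\mathcal R(g)=\mathbb E\int_{q(X^0)}^{g(X^0)}\{F^0(y\mid X^0)-\tau\}\,dy.$$
For $|g|\le V$, Assumption 2(i) places it between $\|g-q\|_2^2/(4V\Lambda)$ and $\Lambda\|g-q\|_2^2/2$. The loss difference for one observation is at most $|g-q|\le2V$ in absolute value, so its variance is at most $C\mathcal R(g)$.

Condition on the candidates, and let $\hat{\mathcal R}$ be the excess loss on the validation half. By Bernstein's inequality and a union bound, with probability at least $1-2|\Theta_n|e^{-t}$ every candidate satisfies
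$$|\hat{\mathcal R}(g)-\mathcal R(g)|\le\tfrac12\mathcal R(g)+Ct/n_0.$$
On this event, $\mathcal R(\check q)\le3\mathcal R(\hat q_{\theta'})+Ct/n_0$. Integrating over $t$ gives
$$\mathbb E\|\check q-q\|_2^2\le C\varepsilon(\theta)^2+C\log(2|\Theta_n|)/n_0.$$
Since $|\Theta_n|\le C(\log n_0)^{K+1}$, the last term is at most $C\varepsilon(\theta)^2$ by (4).

*Step 3: lower bound.* Let all $d_k=p$, and use $b$, $\mathcal S$, $\epsilon=\varepsilon(\theta)$ and $h$ from Appendix A.4. The designs there are now uniform. Choose a maximal set $x_1,\dots,x_N\in\mathcal X$ with pairwise distances exceeding $2h$. Maximality gives $N(4h)^p\ge v_0$.

Let $\varphi_i$ be the bump centred at $x_i$. For $\sigma\in\{0,1\}^N$, take $s_j=\sum_i\sigma_i\varphi_i$ for $j\in\{q\}\cup\mathcal S$, and $s_j=0$ otherwise. The supports are disjoint, so the derivative bounds are unchanged and all these laws lie in $\mathcal P(\theta)$.

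Changing $\sigma_i$ gives KL divergence at most $1/2$ and changes $q$ by at least $c\epsilon$ on $B(x_i,h/2)$. On that ball, $q$ depends on $\sigma$ only through $\sigma_i$. Apply the testing bound to each coordinate and average over $\sigma$, as in Assouad's lemma. The average risk of any estimator is then at least $cNh^p\epsilon^2\ge c\epsilon^2$. ∎

### A.8 Proof of Theorem 4

(a) Put $t=C\sqrt{\log(2|\Theta|/\alpha)}$, with $C$ from Theorem 2. For $\theta\in\Theta$, define the interval
$$I_\theta=\bigcap_{\theta'\in\Theta}\big\{y:\ |y-\hat q_{\theta\wedge\theta'}(x)|\le t\,\Gamma\,(R(\theta)\vee R(\theta'))\big\}.$$
Let $\hat\theta$ minimize $R$ among the indices with a nonempty interval, and return the midpoint of $I_{\hat\theta}$. Return zero if all the intervals are empty.

A law in $\mathcal P(\theta)$ lies in every $\mathcal P(\theta\wedge\theta')$. By Theorem 2 and a union bound, $q(x)\in I_\theta$ with probability at least $1-\alpha$. On this event, $R(\hat\theta)\le R(\theta)$. Both $q(x)$ and the returned value are then within $t\Gamma R(\theta)$ of $\hat q_{\theta\wedge\hat\theta}(x)$, which proves (a).

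(b) Let $\theta,\theta'$ attain the maximum defining $\Gamma$. Apply Lemma 2 with $b$ attaining the maximum defining $\varepsilon(\theta\wedge\theta')$, and with $\mathcal S=\{k\ge1:\beta_k\wedge\beta_k'\le b\}$. The two targets differ by at least
$$c\,\varepsilon(\theta\wedge\theta')=c\,\Gamma\,(R(\theta)\vee R(\theta')).$$
The two-point bound completes the proof. ∎
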